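# A four-fifths law for small order fees in a diffusive time-priority queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a risk-neutral, one-lot version of the high-frequency pair trader of Baradel, Bouchard, Evangelista and Mounjid. She posts and cancels a limit order according to a diffusive stock–futures basis. The queue has a Brownian net inflow, and the other participants cancel from its back. We assume that the first units of priority raise her fill rate, that the range of the basis is small compared with adverse selection, and that she gains from watching the basis. We prove that a fee $\varrho$ per order costs her an amount of exact order $\varrho^{4/5}$, and that her expected number of orders is of order $\varrho^{-1/5}$. A cap of $J$ orders costs her an amount of order $J^{-4}$. Without priority, these orders are $\varrho^{2/3}$, $\varrho^{-1/3}$ and $J^{-2}$.

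## 1 Introduction

Most limit orders sent to an electronic market are cancelled, many of them within seconds [11]. Exchanges respond by charging for messages or by rationing them. To assess such a measure, one needs to know how many orders a rational trader sends, and what she loses by sending fewer.

The order book model of Baradel, Bouchard, Evangelista and Mounjid [3] contains both instruments: a fee $\varrho$ per action and a cap on the number of actions. The authors use the convergence of the capped values to the uncapped one, and run their experiments with $\varrho=10^{-20}$. We ask how fast these limits are reached for their high-frequency trader, who follows a diffusion and may therefore change her mind arbitrarily often. Their model also takes the cancellations of other participants from the back of the queue. Our objective is to show that, under this convention, time priority changes the exponents.

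More precisely, we consider a risk-neutral trader who wants to buy one lot, by limit orders only, before an exponential time. The net inflow of the queue is a Brownian motion independent of the basis. Under Assumptions 2.1 and 3.1, Theorem 5.1 gives matching upper and lower bounds with the orders in the last column below.

| | No priority | Time priority |
|---|---|---|
| Gap between posting and cancellation thresholds | $\varrho^{1/3}$ | $\varrho^{2/5}$ |
| Expected number of orders | $\varrho^{-1/3}$ | $\varrho^{-1/5}$ |
| Loss due to the fee | $\varrho^{2/3}$ | $\varrho^{4/5}$ |
| Loss due to a cap of $J$ orders | $J^{-2}$ | $J^{-4}$ |

The heuristic is as follows. The state of an order is a point in a plane, given by the basis and the volume queued behind the order. If the trader cancels only when she is last, the cancellation region is a half-line. An order posted at distance $\varepsilon$ from its tip escapes it with probability about $\varepsilon^{1/2}$, against $\varepsilon$ for a half-plane. Balancing the fees $\varrho\varepsilon^{-1/2}$ with a hysteresis loss $\varepsilon^2$ gives $\varepsilon=\varrho^{2/5}$. Our trader, however, may cancel from any position. Most of the proof consists in showing that her optimal cancellation region is thin enough to act as a half-line.

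The paper connects two streams of literature. The first deals with small fixed costs. The middle column of the table corresponds to the cube-root law of Dixit [8] for entry and exit. For an adjustable position, the band is of order $\varrho^{1/4}$ and the loss of order $\varrho^{1/2}$, see e.g. [2]. The second deals with queue position. Its value and control are studied in [9, 13, 14, 15], and its scaling limits, mainly under uniform cancellations, in [10]. We are not aware of small-cost asymptotics in which leaving forfeits an accumulated priority.

Several tools are borrowed: lattice arguments from Topkis [17], the non-degeneracy argument from the obstacle problem [5], and expansions in half-integer powers from thin free boundary problems [7]. The geometry resembles that of a Hele-Shaw finger just before it forms a cusp [12, 16].

Section 2 presents the order book, and Section 3 the control problem. Section 4 studies the cancellation region. The main theorem is proved in Section 5.

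## 2 Order book presentation and prior of the trader

We only model the best bid queue. The trader has at most one limit order in it, of one lot. Her priority is measured by the volume $R$ queued behind this order. Let $W$ and $Z$ be independent standard Brownian motions.

- **Limit orders and cancellations.** Their net volume is $Z$. Both act at the back of the queue, so a cancellation removes volume ahead of the trader only when there is none behind her. For an order posted at time $\tau$, this gives $R_t=Z_t-\min_{[\tau,t]}Z$.
- **Aggressive orders.** Each one consumes the queue from the front until at most a random residual volume is left. Those with residual at most $r$ arrive at rate $m(r)$, independently of $(W,Z)$. The trader is therefore filled at rate $m(R_t)$, and an order that misses her leaves $R$ unchanged. An order with residual $0$ is called a *sweep*.
- **The basis.** As in [3],
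$$dS_t=\lambda(\hat s-S_t)\,dt+\sigma(S_t)\,dW_t .$$
Here $\lambda\ge0$, and $\hat s$ lies in a bounded interval $D_S=(\underline s,\bar s)$. The function $\sigma$ is Lipschitz, smooth and positive on $D_S$, and zero elsewhere. Then $S$ never leaves $D_S$.
- **Gains.** When she is filled, the trader sells the futures. After a sweep, the futures price is lower by $\mathfrak d>0$. Absorbing constants into $S$, she gains $S$ on a sweep and $S+\mathfrak d$ on any other fill. This departs from [3], where the hedge is priced before the quotes move.
- **Horizon.** The problem ends at her fill, or at an independent exponential time with rate $\beta>0$.

We set $m_0:=m(0)$ and $\bar m:=\sup m$. The following holds throughout.

**Assumption 2.1.** (i) The function $m$ is non-decreasing and $C^1$ on $[0,\infty)$, both $m$ and $m'$ are bounded, $m_0>0$ and $m'(0)>0$.

(ii) $\bar m(\bar s-\underline s)\le \mathfrak d\, m_0$.

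Condition (ii) says that the range of the basis is at most the mean price move per aggressive order. It implies that the expected gain per unit of time satisfies
$$G(s,r):=m(r)(s+\mathfrak d)-\mathfrak d m_0\le m(r)(\underline s+\mathfrak d).\tag{2.1}$$
When the trader has no order in the book, we write $R=\partial$. We set $m(\partial)=G(\cdot,\partial)=0$ and $\partial<0$.

## 3 The trader's optimal control problem

### 3.1 Strategies and value functions

A control $\phi$ is a sequence of $(W,Z)$-stopping times $\tau_1\le\theta_1\le\tau_2\le\cdots$ tending to infinity. The $i$-th order is posted at $\tau_i$ and cancelled at $\theta_i$. Given $(W,Z)$, the problem is still running at time $t$ with probability
$$\Lambda_t:=\exp\Big(-\int_0^t(\beta+m(R_u))\,du\Big).$$
For $S_0=s$, the expected gain and the expected number of orders are
$$\Gamma(s;\phi):=\mathbb E\int_0^\infty\Lambda_tG(S_t,R_t)\,dt,\qquad N(s;\phi):=\mathbb E\sum_{i\ge1}\Lambda_{\tau_i}.$$
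The values with a fee $\varrho\ge0$ and with a cap $J\ge1$ are
$$w_\varrho(s):=\sup_{\phi:\,N<\infty}(\Gamma-\varrho N)(s;\phi),\qquad w^J(s):=\sup_{\phi:\,\tau_{J+1}=\infty}\Gamma(s;\phi).$$
Truncating controls shows that both increase to $w_0$, as $\varrho\downarrow0$ and $J\uparrow\infty$. Each order involves one or two actions, so counting actions as in [3] would only change the constants in our bounds on the losses.

We fix $s_0\in D_S$. Let $\phi^1$ be the control that posts at time $0$ and never cancels. From now on, we exclude the cases in which the trader can ignore the basis.

**Assumption 3.1.** $w_0(s_0)>\max\{0,\Gamma(s_0;\phi^1)\}$.

By (2.1), this implies $\underline s+\mathfrak d>0$.

**Remark 3.1.** Assumption 3.1 holds at $s_0=\hat s$ when the queue breaks even, that is, when $\Gamma(\hat s;\phi^1)=0$. Indeed, $\Gamma(\cdot;\phi^1)$ is strictly increasing, so it is profitable to wait for a higher basis and then post. Under $\phi^1$ we have
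$$\Gamma(\hat s;\phi^1)=\hat s\,\mathbb P[\text{fill}]+\mathfrak d\,\mathbb P[\text{fill, not by a sweep}].$$
Hence, for any $(m,\beta,\mathfrak d)$, exactly one $\hat s$ breaks even. Assumption 2.1(ii) then holds on every short enough interval around it.

The model is the heavy-traffic limit, in the spirit of [6], of a book with discrete lots. Let unit limit orders and unit cancellations each arrive at rate $n/2$, and let $Z^n$ be their net volume divided by $\sqrt n$.

**Proposition 3.1.** *For fixed $\varrho>0$ and $J\ge1$, the values obtained with $Z^n$ in place of $Z$ converge to $w_\varrho$ and $w^J$.*

**Proof.** A nearly optimal control for the fee $\varrho$ has $N\le C/\varrho$. Dropping its orders after the $J$-th costs at most $C\,\mathbb E\Lambda_{\tau_{J+1}}\le C/(\varrho J)$, uniformly in $n$. We may thus assume at most $J$ orders and, by discounting, a finite horizon.

Postpone each action to the next point of a time grid of mesh $\eta$. Outside a set of times of length at most $2J\eta$, this changes $R$ by at most the oscillation of $Z^n$ on one of the intervals $[\tau_i,\tau_i+\eta]$. Since $m$ is bounded and Lipschitz, the criterion changes by $O(\sqrt\eta)$, uniformly in $n$. The same holds for $Z$. On the grid, the value is given by a finite backward induction over bounded uniformly continuous functions, and each step converges by Donsker's theorem. $\square$

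### 3.2 Monotonicity and the optimal control

Fix $\varrho>0$ and write $w=w_\varrho$. Let $v(s,r)$ be the value when an order, already paid for, has volume $r$ behind it, and set $v(s,\partial):=w(s)$. We use the dynamic programming principle and the standard theory of optimal stopping, see [4].

**Proposition 3.2.** *The function $v$ is bounded and uniformly continuous. Moreover:*

*(a) $v\le\underline s+\mathfrak d$.*

*(b) $v(s,\cdot)$ is non-decreasing on $[0,\infty)$.*

*(c) For $s<s'$, the map $v(s',\cdot)-v(s,\cdot)$ is non-decreasing on $\{\partial\}\cup[0,\infty)$ and takes values in $\big[0,\frac{\bar m}{\beta+\bar m}(s'-s)\big]$.*

**Proof.** Dynamic programming at the first aggressive order gives $v=\mathcal Tv$, where
$$\mathcal Tu(s,r):=\sup_\phi\mathbb E\Big[\int_0^\infty e^{-(\beta+\bar m)t}g(S_t,R_t)\,dt-\varrho\sum_ie^{-(\beta+\bar m)\tau_i}\Big],$$
$$g(s,r):=m(r)(s+\mathfrak d)+(\bar m-m(r))\,u(s,r)-\mathfrak dm_0\mathbf 1_{\{r\ne\partial\}}.$$
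The map $\mathcal T$ is a contraction for the uniform norm. The functions with the stated properties form a closed set containing $0$, so it suffices to show that $\mathcal T$ preserves this set.

Let $u$ belong to it. Raising $r$ moves weight in $g$ from $u$ to $s+\mathfrak d$, which is larger by (a) and has larger increments in $s$ by (c). Hence $g$ is non-decreasing in $r\in[0,\infty)$. Its increments in $s$ lie in $[0,\bar m(s'-s)]$ and are non-decreasing in $r\in\{\partial\}\cup[0,\infty)$. Also, $g\le\bar m(\underline s+\mathfrak d)$ by (2.1), which gives (a).

The solutions started from $s<s'$ satisfy $S\le S'$ and $\mathbb E[S'_t-S_t]\le s'-s$. Under a fixed control, $R_t$ is a non-decreasing $1$-Lipschitz function of $R_0\ge0$. Using the same control from two initial states therefore gives uniform continuity, (b), and the bounds in (c).

It remains to prove that, for $r\le r'$,
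$$\mathcal Tu(s',r')+\mathcal Tu(s,r)\ge\mathcal Tu(s',r)+\mathcal Tu(s,r').\tag{3.1}$$
Cancelling and reposting at the same instant lowers $R$ and costs a fee. We may therefore identify a control with the set of times at which an order rests. Take a set $A$ used from $(s',r)$ and a set $A'$ used from $(s,r')$, with priorities $R$ and $R'$. Now use $A\cup A'$ from $(s',r')$ and $A\cap A'$ from $(s,r)$.

At each time, the two new controls together post no more orders than the two old ones. Their priorities satisfy $R^\cap=R\wedge R'$ and $R^\cup\ge R\vee R'$, with equality when $R\vee R'=\partial$. Thus
$$g(S',R^\cup)+g(S,R^\cap)\ge g(S',R\vee R')+g(S,R\wedge R')\ge g(S',R)+g(S,R'),$$
and (3.1) follows. $\square$

Let $\Phi:\mathbb R\to D_S$ solve $\Phi'=\sigma(\Phi)$. Then $X:=\Phi^{-1}(S)$ satisfies $dX=b(X)\,dt+dW$ with $b$ smooth. From now on, we view $v$ and $w$ as functions of $x=\Phi^{-1}(s)$, and we extend $v$ and $m$ as even functions of $r$.

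By Proposition 3.2, $v-w$ is non-decreasing in $x$ and in $|r|$. It is non-negative, and at most $\varrho$ when $r=0$. Set
$$K:=\{v=w\}\subset\mathbb R^2,\qquad x_0:=\sup\{x:(x,0)\in K\},\qquad x_1:=\inf\{x:v(x,0)-w(x)=\varrho\}.$$
The set $K$ is closed, and
$$(x,r)\in K,\quad x'\le x,\quad |r'|\le|r|\quad\Longrightarrow\quad(x',r')\in K.\tag{3.2}$$
The functions $w$ and $v$ are the values of optimal stopping problems, with stopping rewards $v(\cdot,0)-\varrho$ and $w$ respectively. Hence the following control $\hat\phi_\varrho$ is optimal: *post when $X\ge x_1$, and cancel when $(X,R)\in K$.*

### 3.3 The dynamic programming equation

Below, $c$ and $C$ denote positive constants that do not depend on $\varrho$. We write $\asymp$ for two-sided bounds with such constants, and $\varrho$ is always taken small enough.

The threshold $x_1$ stays bounded as $\varrho\to0$. If $x_1\to+\infty$ along a sequence, the first posting time tends to infinity, so $w_0(s_0)=0$. If $x_1\to-\infty$, the trader posts at once and her first cancellation time tends to infinity, so $w_0(s_0)=\Gamma(s_0;\phi^1)$. Both contradict Assumption 3.1.

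Let $\psi$ be the increasing fundamental solution of $\frac12\psi''+b\psi'=\beta\psi$, normalized by $\psi(x_1)=1$. For $x\le x_1$, $\psi(x)$ is the probability that $X$ reaches $x_1$ before the horizon. Thus $\ell:=w(x_1)\psi$ coincides with $w$ on $(-\infty,x_1]$. Define
$$U:=v-\ell,\qquad f:=m\,(\Phi+\mathfrak d-\ell)-\mathfrak dm_0,\qquad\mathcal A:=\tfrac12\Delta+b\,\partial_x-\beta-m.$$
The factor $k(x):=\exp\int_{x_1}^xb$ removes the drift:
$$\Delta(ku)=2k\,\mathcal Au+(2\beta+2m+b^2+b')\,ku.\tag{3.3}$$
Finally, set $P:=k\,\partial_xU$ and $\varepsilon:=x_1-x_0>0$.

**Proposition 3.3.** *(i) We have $\mathcal AU=-f\mathbf 1_{K^c}$ almost everywhere, and $f\le0$ on $K$. On the disc of radius $2$ around $(x_1,0)$, $U$ is bounded in $W^{2,p}$ and in $C^{1,\alpha}$, uniformly in $\varrho$, for all $p<\infty$ and $\alpha<1$.*

*(ii) $P\ge0$ on $\{x\le x_1\}$, and $P$ vanishes on $K$ and at $(x_1,0)$.*

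*(iii) Outside $K$, we have $|\Delta P|\le C$ in that disc, and $\Delta P\le-c$ in a concentric disc of fixed radius $\delta_0$.*

*(iv) $\varepsilon\le C\varrho^{1/3}$.*

**Proof.** (i) The process $R$ has the law of the modulus of a Brownian motion. So $v$ is the value of a stopping problem for the planar diffusion with generator $\mathcal A$, and $\mathcal Av+G=0$ outside $K$. The obstacle is smooth on $\{x<x_1\}\supset K$. Hence $v\in W^{2,p}_{\rm loc}$ by the regularity theory for smooth obstacles [4], and the equation for $U$ follows from $\mathcal A\ell=-m\ell$. If $f>0$ at a point of $K$, a short wait is strictly better than cancelling there, which is impossible. The uniform bounds are the interior $L^p$ estimates, since $U$ and $f$ are uniformly bounded on a larger disc.

(ii) On $\{x\le x_1\}$, the function $U=v-w$ is non-negative and non-decreasing in $x$. So $P\ge0$ there, and $\nabla U=0$ on $K$. The function $w$ is $\beta$-excessive, hence has no convex kink. It equals $\ell$ to the left of $x_1$ and $v(\cdot,0)-\varrho$ to the right. Thus $P(x_1,0)\le0$.

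(iii) Outside $K$, we have $\mathcal A\,\partial_xU=-b'\partial_xU-m(\Phi'-\ell')$. By Proposition 3.2(c), $\Phi'-\ell'\ge c$ near $x_1$. By (i) and (ii), $\partial_xU$ is uniformly small near $(x_1,0)$. We conclude with (3.3).

(iv) Let $\delta:=\varepsilon\wedge\delta_0$. On the open disc with diameter $[x_1-\delta,x_1]\times\{0\}$, we have $P\ge0$ and $\Delta P\le-c$. Comparison with a paraboloid gives $\varrho\ge\int_{x_1-\delta}^{x_1}\partial_xU(x,0)\,dx\ge c\delta^3$. $\square$

## 4 The cancellation region near its tip

We translate $x$ so that $x_0=0$, and write $z=x+ir$, $B_\delta:=\{|z|<\delta\}$ and $\Omega:=\mathbb C\setminus K$. The posting threshold is the point $z=\varepsilon$, and
$$\varrho=\int_0^\varepsilon\partial_xU(x)\,dx.\tag{4.1}$$
The radius $\delta_1$ is small and independent of $\varrho$. It will be decreased finitely many times.

### 4.1 An expansion in conformal coordinates

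By (3.2), $\Omega$ meets each circle $\{|z|=\delta\}$ in one symmetric arc, with opening between $\pi$ and $2\pi$. In particular, $\Omega$ is simply connected and lies between the right half-plane and the slit plane $\mathbb C\setminus(-\infty,0]$. Let $h$ map $\Omega$ conformally onto the right half-plane, with $h(1)=1$ and $h'(1)>0$. By symmetry, $h$ commutes with conjugation and maps $(0,\infty)$ increasingly onto itself.

Comparing the hyperbolic metrics of the three domains gives $1/(2x)\le h'(x)/h(x)\le1/x$ for $x>0$. Hence
$$(\delta'/\delta)^{1/2}\le h(\delta')/h(\delta)\le\delta'/\delta,\qquad0<\delta\le\delta'.\tag{4.2}$$
The domain $\log\Omega$ is a strip of variable width at most $2\pi$. Ahlfors' distortion theorem [1, Chapter 4] then provides a universal $M$ such that $\sup_{|z|=\delta}|h|\le\inf_{|z|=M\delta}|h|$ for all $\delta$. With (4.2), this yields
$$|h(z)|\asymp h(|z|),\qquad z\in\Omega.\tag{4.3}$$

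Let $\chi$ be a smooth radial function, equal to $1$ on $B_{1/2}$ and supported in $B_1$. Set $F:=-\Delta(\chi P)$ on $\Omega$. By Proposition 3.3, $F$ is uniformly bounded on $B_{1/2}$ and in $L^4(\Omega)$. Define
$$a_1:=\frac1\pi\int_\Omega\operatorname{Re}(h^{-1})F,\qquad a_3(\delta):=\frac1{3\pi}\int_{\Omega\setminus B_\delta}\operatorname{Re}(h^{-3})F,$$
where $h^{-j}$ means $1/h^j$.

**Proposition 4.1.** *For $z\in\Omega$ with $|z|\le\delta_1$, uniformly in $\varrho$,*
$$P(z)=a_1\operatorname{Re}h(z)+a_3(|z|)\operatorname{Re}\big(h(z)^3\big)+O(|z|^2).\tag{4.4}$$
*Moreover,*
$$\sup_{B_\delta}|\partial_xU|\le C\delta^{3/2}\qquad\text{for }\varepsilon\le\delta\le\delta_1.\tag{4.5}$$

**Proof.** The function $\chi P$ is continuous, compactly supported and zero on $\partial\Omega$. It is therefore the Green potential of $F$ in $\Omega$. Put $\zeta=h(z)$ and $\xi=h(z')$. The Green function is $\frac1{2\pi}\log\big|\frac{\zeta+\bar\xi}{\zeta-\xi}\big|$. Since $F$ is even in $r$, we may average it over $\xi$ and $\bar\xi$. For $|\zeta|<|\xi|$, the average equals
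$$\frac1\pi\sum_{j\text{ odd}}\frac1j\operatorname{Re}(\zeta^j)\operatorname{Re}(\xi^{-j}).$$

By (4.2)–(4.3), we have $|\zeta/\xi|\le C|z/z'|^{1/2}$ if $|z'|\ge|z|$, and $|\zeta/\xi|\le C|z/z'|$ otherwise. Choose $M$ such that $|\zeta/\xi|\le1/2$ when $|z'|\ge M|z|$, and take $\delta_1\le1/(2M)$. There are three error terms.

- The terms $j\ge5$ on $\{|z'|\ge M|z|\}$ contribute at most $C\int_{|z'|\ge M|z|}|z/z'|^{5/2}|F|=O(|z|^2)$.
- The Green integral over $B_{M|z|}$ is $O(|z|^2)$, by scaling, because the Green function of $\Omega$ is at most that of the slit plane.
- Extending the integral of the term $j=1$ to $\Omega$, and that of the term $j=3$ to $\Omega\setminus B_{|z|}$, costs at most $C\int_{B_{M|z|}}|z/z'|=O(|z|^2)$.

This proves (4.4). The same bound on $|\zeta/\xi|$ gives $|a_3(\delta)|h(\delta)^3\le C\delta^{3/2}$. Since $P(\varepsilon)=0$, it follows that $|a_1|h(\varepsilon)\le C\varepsilon^{3/2}$. By (4.2), $|a_1|h(\delta)\le C\varepsilon^{1/2}\delta\le C\delta^{3/2}$ for $\delta\ge\varepsilon$. This gives (4.5). $\square$

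### 4.2 Thinness of the cancellation region

**Proposition 4.2.** *We have $f(0)\le-c$.*

**Proof.** We know that $f(0)\le0$. Suppose that $f(0)\to0$ along a sequence $\varrho\to0$. Along a subsequence, the translated coefficients and $\ell$ converge, and $U$ converges in $C^1(B_1)$ and weakly in $W^{2,p}$. We keep the same letters for the limits, and derive two incompatible bounds.

*Upper bound.* The limit $U$ is even in $r$ and vanishes on the negative axis. It satisfies $\nabla U(0)=0$ and $|\mathcal AU|\le|f|\le C|z|$. Hence $|\Delta U|\le C_\alpha|z|^\alpha$ for each $\alpha\in(0,1)$. By the pointwise Schauder estimate, $U$ equals a harmonic polynomial of degree at most two, up to $O(|z|^{2+\alpha})$. This polynomial is even in $r$, so it is a combination of $1$, $x$ and $x^2-r^2$. It vanishes on the negative axis, so it is zero. Thus
$$U=O(|z|^{2+\alpha})\qquad\text{for all }\alpha<1.\tag{4.6}$$

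*Lower bound.* At the origin, $\ell=v\le\underline s+\mathfrak d<\Phi+\mathfrak d$. Since $m'(0)>0$, we get $f\ge c|r|-C|x|$ near $0$. For each $\varrho$, the set $K$ is contained in $\{x\le0,\ f\le0\}$. The limit therefore solves $\mathcal AU=-f$ in a sector
$$\Sigma=\{0<\arg z<\pi/\gamma,\ |z|<\delta\},\qquad\text{for some }\gamma\in(1,2).$$
In $\Sigma$, we have $\mathcal A\,\partial_rU=-m'(\Phi+\mathfrak d-v)$. By (3.3), the non-negative function $u:=k\,\partial_rU$ satisfies $\Delta u\le-c$ there, if $\delta$ is small. So $u+\frac c4|z|^2$ is superharmonic and non-negative in $\Sigma$, and at least $\frac c4\delta^2$ on its arc. It therefore dominates $\frac c4\delta^2\operatorname{Im}(z/\delta)^\gamma$.

As $\gamma<2$, we obtain $\partial_rU(ir)\ge cr^\gamma$ for small $r>0$. Hence $U(ir)\ge cr^{1+\gamma}$, which contradicts (4.6) for $\alpha>\gamma-1$. $\square$

**Remark 4.1.** On the axis, $f=m_0(\Phi-\ell)$. So an immediate fill of an order posted at the threshold would leave the trader strictly worse off than having no order. She posts in the hope that others will queue behind her.

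Let $\omega$ be the harmonic measure of the circle $\{|z|=\delta_1\}$ in $\Omega\cap B_{\delta_1}$.

**Proposition 4.3.** *Every point $z=x+ir$ of $K\cap B_{\delta_1}$ satisfies*
$$|r|\le2\varepsilon+C|z|^{5/4}.\tag{4.7}$$
*Moreover,*
$$\omega(x)\asymp h(x)\asymp x^{1/2}\qquad\text{for }\varepsilon/4\le x<\delta_1.\tag{4.8}$$

**Proof.** By Propositions 3.3(i) and 4.2, $\Delta U\ge c$ in $\Omega\cap B_{\delta_1}$. Let $2\varepsilon\le\delta\le\delta_1$. The function $U-\frac c4|z-\varepsilon|^2$ is subharmonic in $\Omega\cap B_\delta$, positive at $\varepsilon$ and negative on $K$. It is thus positive at some point $x+ir$ of modulus $\delta$. Since $U$ is non-decreasing in $|r|$, (4.5) gives
$$U(i\delta)\ge U(ir)\ge U(x+ir)-C\delta^{5/2}\ge c\delta^2,$$
provided $\delta_1$ is small. Now let $z=x+ir\in K\cap B_{\delta_1}$ with $|r|\ge2\varepsilon$. Using (4.5) again,
$$cr^2\le U(ir)-U(z)\le C|z|^{5/2}.$$
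This proves (4.7).

By (4.2)–(4.3), the set $h(\Omega\cap B_{\delta_1})$ lies between two half-discs of fixed radii centred at $0$. Conformal invariance gives $\omega\asymp h$ on $(0,\delta_1)$. Also, $h(x)\le x^{1/2}$ by (4.2). For the lower bound, consider the harmonic function
$$\Psi(z):=\operatorname{Re}\big(z^{1/2}+Az^{3/4}\big)-A\varepsilon^{1/2}.$$
We claim that $\Psi\le0$ on $K\cap B_{\delta_1}$ for a large fixed $A$. This is clear when $|z|\le20\varepsilon$. When $|z|\ge20\varepsilon$ and $\delta_1$ is small, (4.7) implies $|\arg z|\ge8\pi/9$. Then
$$\operatorname{Re}z^{3/4}\le-\tfrac12|z|^{3/4},\qquad\operatorname{Re}z^{1/2}\le|r|\,|z|^{-1/2}\le\varepsilon^{1/2}+C|z|^{3/4},$$
which proves the claim.

The maximum principle now gives $\Psi\le C\omega$. Since $\Psi(x)\ge x^{1/2}/2$ for $x\ge4A^2\varepsilon$, we get $h(x)\ge cx^{1/2}$ in this range. By (4.2), the bound extends down to $\varepsilon/4$. $\square$

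### 4.3 The hysteresis band and the probability of a last order

**Proposition 4.4.** *We have $\varrho\asymp\varepsilon^{5/2}$.*

**Proof.** The upper bound follows from (4.1) and (4.5).

For the lower bound, set $a:=a_3(\varepsilon/4)$. By (4.3) and (4.8), $|a_3(\delta)-a|\le C\delta^{1/2}$ for $\varepsilon/4\le\delta\le\delta_1$. We may thus replace $a_3(|z|)$ by $a$ in (4.4). The condition $P(\varepsilon)=0$ then gives $a_1=-a\,h(\varepsilon)^2+O(\varepsilon^{3/2})$. Hence
$$P(z)=a\operatorname{Re}\big(h(z)^3-h(\varepsilon)^2h(z)\big)+O(|z|^2),\qquad\varepsilon/4\le|z|\le\delta_1.\tag{4.9}$$

We next show that $|a|\ge c$. Fix a small $\delta$. By (4.7), there is a constant $C_1\ge1$ such that, once $\varepsilon\le\delta^{5/4}$,
$$K\cap B_{2\delta}\subset\{|r|\le\eta\},\qquad\eta:=C_1\delta^{5/4}.$$
In the coordinates $y=(-x,r-\eta)$, the quarter-disc $\{y_1>0,\ y_2>0,\ |y|<\delta\}$ lies in $\Omega$. On it, $P\ge0$ and $\Delta P\le-c$. The function $y_1y_2\log(\delta/|y|)$ vanishes on its boundary and has Laplacian $-4y_1y_2/|y|^2\ge-2$. Therefore $P\ge\frac c2y_1y_2\log(\delta/|y|)$. Comparing with (4.9) at $y=(\eta,\eta)$ gives
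$$c\,\eta^2\log\frac{\delta}{\sqrt2\,\eta}\le C\big(|a|\eta^{3/2}+\eta^2\big),$$
with constants independent of $\delta$. Since $\delta/\eta\to\infty$ as $\delta\to0$, we can fix $\delta$ so that the left-hand side exceeds $2C\eta^2$. Then $|a|\ge\eta^{1/2}$ for all small $\varrho$.

For $x\in[\varepsilon/4,\varepsilon/2]$, (4.2) gives $h(x)^2\le h(\varepsilon)^2/2$. So $|P(x)|\ge c\varepsilon^{3/2}$ by (4.8)–(4.9). Since $P\ge0$ on $[0,\varepsilon]$, we conclude with (4.1). $\square$

Let $\mathfrak p$ be the probability that, under $\hat\phi_\varrho$, an order posted at the threshold is the trader's last one.

**Proposition 4.5.** *We have $\mathfrak p\asymp\varepsilon^{1/2}$.*

**Proof.** For a resting order started from $z$, let $\theta$ be the hitting time of $K$, and set
$$H(z):=\psi(x)-\mathbb E_z\big[\Lambda_\theta\psi(X_\theta)\mathbf 1_{\{\theta<\infty\}}\big].$$
Then $\mathfrak p=H(\varepsilon)$, and $\mathcal AH=-m\psi$ in $\Omega$. Define $H^\circ$ in the same way, with the half-line $(-\infty,0]\subset K$ in place of $K$. As $\Lambda\psi(X)$ is a non-negative supermartingale, $0\le H\le H^\circ\le\psi$.

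By (3.3), $kH^\circ+Cr^2$ is bounded and subharmonic in the slit unit disc, and it vanishes on the slit. It is therefore at most $C|z|^{1/2}$. Hence $H\le C|z|^{1/2}$, which gives the upper bound.

This estimate and (3.3) also imply $\Delta(kH)\le-c$ in $\Omega\cap B_{\delta_1}$, if $\delta_1$ is small. The superharmonic function $kH+\frac c4|z|^2$ then dominates $\frac c4\delta_1^2\,\omega$. By (4.8), $H(\varepsilon)\ge c\varepsilon^{1/2}-C\varepsilon^2$. $\square$

## 5 The cost of a fee and of a cap

We return to the original coordinates. Thus $\Phi(x_1)$ is the basis at which the trader posts, and $\Phi(x_0)$ is the basis at which she cancels an order with nobody behind it.

**Theorem 5.1.** *Let Assumptions 2.1 and 3.1 hold. For all small $\varrho>0$ and all $J\ge1$, with constants depending only on the model and on $s_0$:*

*(i) $\Phi(x_1)-\Phi(x_0)\asymp\varrho^{2/5}$.*

*(ii) Every control $\phi$ that is optimal for $w_\varrho(s_0)$ satisfies $N(s_0;\phi)\asymp\varrho^{-1/5}$.*

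*(iii) $w_0(s_0)-w_\varrho(s_0)\asymp\varrho^{4/5}$.*

*(iv) $w_0(s_0)-w^J(s_0)\asymp J^{-4}$.*

**Proof.** (i) This follows from Proposition 4.4, since the thresholds stay in a compact set.

(ii) By Propositions 4.4 and 4.5, $\mathfrak p\asymp\varrho^{1/5}$. Under $\hat\phi_\varrho$, every order after the first is posted exactly at $x_1$. Hence $\mathbb E\Lambda_{\tau_{i+1}}=(1-\mathfrak p)\,\mathbb E\Lambda_{\tau_i}$ for $i\ge2$, and
$$N(s;\hat\phi_\varrho)=\mathbb E\Lambda_{\tau_1}+\mathbb E\Lambda_{\tau_2}/\mathfrak p\le C\varrho^{-1/5}\qquad\text{for all }s\in D_S.$$

Let $[-M,M]$ contain the thresholds for all small $\varrho$. Starting from $s_0$, the following happens before time $1$ with positive probability: $X$ rises above $M$, then lies below $-M$ at a time when $Z$ is at its running minimum, then rises above $M$ again. This event does not depend on $\varrho$ and forces $\tau_2\le1$. So $\mathbb E\Lambda_{\tau_2}\ge c$ and $N(s_0;\hat\phi_\varrho)\asymp\varrho^{-1/5}$.

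The map $\varrho\mapsto w_\varrho(s)$ is convex, and $-N(s;\phi)$ is a subgradient for each optimal $\phi$. Thus $N(s_0;\phi)$ lies between $N(s_0;\hat\phi_{2\varrho})$ and $N(s_0;\hat\phi_{\varrho/2})$.

(iii) By convexity and continuity at $0$,
$$w_0(s)-w_\varrho(s)=\int_0^\varrho N(s;\hat\phi_u)\,du.$$
This gives (iii). It also shows that the upper bound is uniform in $s$.

(iv) Since $w^J-\varrho J\le w_\varrho$, we have $w_0(s_0)-w^J(s_0)\ge c\varrho^{4/5}-\varrho J$. The choice $\varrho=(c/(2J))^5$ gives the lower bound for large $J$, hence for all $J$ by monotonicity.

For the upper bound, let $L(n):=\sup_s(w_0-w^n)(s)$. Follow $\hat\phi_\varrho$ for its first $n$ orders. At time $\tau_{n+1}$, when $X=x_1$, switch to a nearly optimal control with $n$ orders. After this time, $\hat\phi_\varrho$ would have gained at most $w_0(\Phi(x_1))$. Therefore
$$w^{2n}(s)\ge\Gamma(s;\hat\phi_\varrho)-\mathbb E[\Lambda_{\tau_{n+1}}]\,L(n)\ge w_\varrho(s)-(1-\mathfrak p)^{n-1}L(n).$$
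Take $\varrho=(A/n)^5$, with $A$ so large that $(1-\mathfrak p)^{n-1}\le1/32$ for all large $n$. The uniform bound in (iii) gives
$$L(2n)\le Cn^{-4}+L(n)/32.$$
So $n^4L(n)$ is bounded along powers of two. As $L$ is non-increasing, it is bounded for all $n$. $\square$

**Remark 5.1.** If $m$ is constant, priority plays no role and nothing depends on $r$. Section 3 still applies, since it does not use $m'(0)>0$. Then $P$ vanishes at both thresholds and $-P''\asymp1$ between them, so $\varrho\asymp\varepsilon^3$. The proof of Proposition 4.5, with a half-plane in place of the half-line, gives $\mathfrak p\asymp\varepsilon$. The argument above then yields the middle column of the table in Section 1.

## 6 Conclusion

In a Brownian queue where the other participants cancel from the back, and under Assumptions 2.1 and 3.1, time priority restrains the flickering of orders. To come within $\eta$ of her unconstrained value, the trader needs a number of orders of order $\eta^{-1/4}$, against $\eta^{-1/2}$ without priority. Her traffic is also less sensitive to a fee, with exponent $1/5$ instead of $1/3$.

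For a book with discrete lots, the estimates on values hold when the heavy-traffic limit of Proposition 3.1 is taken first. We make no claim for a fixed lot size as $\varrho\to0$, and we have not identified limiting constants. Risk aversion, several lots, and an order flow correlated with the basis are left open.
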